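# A cube-root law for the benefit of marriage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Costa's model of mate searching, $N$ agents meet in random pairs for $T$ steps. Unless they have married, they leave their mates for anyone better who will have them. Simulations with random affinities show a modest gain from marriage. We determine how large the gain can be when the affinity matrix is chosen freely. If being single is worth $0$ and positive affinities lie in $[1,2]$, marriage multiplies the expected average utility by at most $O((\tau\log\tau)^{1/3})$, where $\tau=\min(T,N)$. For every large $T$ and every even $N$ above a constant multiple of $T$, we construct a society with mutual affinities that attains this order, logarithm included. For mutual affinities of any size, the same bound limits the advantage that a planner who sees all the meetings has over the society without marriage, and the same example attains it. The planner's advantage over the best marriage threshold is then only $O(\log\tau)$.

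## 1 Introduction

Imagine a town in which every feeling is returned exactly: you like each person just as much as that person likes you. All acceptable mates are about equally good, people meet by chance, and nobody makes promises. A couple breaks up only when a better couple is formed, so commitment seems to have little to offer. Could almost everyone in this town nevertheless be single after a long search, when marriage would have paired a fixed fraction of them? And how bad can it get?

The question comes from a model of Costa [1]. Agents are paired at random at each step, and two who prefer each other to their current situation become a couple. A couple whose affinities exceed a threshold $\Lambda$ marries and stops searching. Costa simulated Gaussian and uniform affinities and found that a threshold near one standard deviation above the mean raises the average utility. He also argued that a central planner would do better still. We study how far these two comparisons can be pushed. For positive affinities in $[1,2]$, in the regime $N\gg T$ that interests Costa, the largest possible benefit of marriage is a factor of order $(T\log T)^{1/3}$.

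One related subject is the search for a stable matching [2] through randomly chosen blocking pairs. In two-sided markets this process converges [3], but it can take exponential time [4, 5]. Mutual affinities are the good case of that literature. Convergence is then polynomial [4], and a stable matching has at least half the optimal utility [6]. Those theorems describe where the process ends and how long it takes. They do not bound the utility at a given earlier time. We show that even in the good case it can be polynomially small.

Another related subject is online preemptive matching, where weighted edges arrive one at a time and may replace earlier ones. Requiring a multiplicative margin before each replacement gives a constant approximation in any order of arrival [7, 8]. Lower bounds there use layers that evict one another, with the order fixed by an adversary [9]. Our agents require no margin, but the order is random, and this protects them up to a cube root. We know of no earlier determination of the worst-case loss in this setting.

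Several of our tools are standard: maximal subgraphs of bounded degree [10], the reduction of weights to level sets [11], drift estimates [12], switchings [13], and the logarithmic count of records in a random sequence. The main new ingredient is a cascade in which each layer of agents causes more separations than it suffers.

Section 2 presents the model and the results. Section 3 proves the bounds that hold for all societies, and Section 4 builds the example.

## 2 Model and results

### 2.1 Mate searching with an arbitrary affinity matrix

A *society* consists of an even number $N\ge4$ of agents and a real matrix $A$. The entry $A_{ij}$ is the utility of $i$ when coupled with $j$. Being single is worth $A_{ii}=0$, as in Section 2.3 of [1]. A pair $\{i,j\}$ is *acceptable* if $A_{ij},A_{ji}>0$. Let $G$ be the graph of acceptable pairs and $|G|$ its number of edges. We call the society *mutual* if $A$ is symmetric, and *moderate* if all positive entries of $A$ lie in $[1,2]$.

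Let $M_s$ be the set of couples at time $s$, with $M_0=\emptyset$, and let $u_s^i$ be the utility of agent $i$. A pair is *blocking* if $A_{ij}>u_s^i$ and $A_{ji}>u_s^j$. At step $s+1$ the agents meet according to a fresh, uniformly random perfect matching $\mu_{s+1}$. Each blocking pair that meets becomes a couple, and the old couples of its members dissolve. An agent who becomes single in this way is *abandoned*. A given pair meets with probability

$$p=\frac1{N-1}.$$

In the model with marriage, a couple whose two affinities exceed $\Lambda$ is married. From then on, meetings are drawn uniformly among the unmarried agents only. The value $\Lambda=\infty$ means no marriage.

We write $U_T$ for the expected average utility and $k_T$ for the expected number of couples at time $T$ without marriage. With marriage we write $U_T^\Lambda$ and $k_T^\Lambda$. The *planner* sees $\mu_1,\dots,\mu_T$, drawn on the whole society, and picks the best matching made of acceptable pairs that have met. Its expected average utility is $U_T^*$.

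Throughout, $T\ge2$, the letters $c,C$ denote positive absolute constants that may change, and

$$\tau=\min(T,N),\qquad R=(\tau\log\tau)^{1/3}.$$

### 2.2 The largest benefit of getting married

**Theorem 1.** *There is a constant $C_*$ such that, for every sufficiently large $T$ and every even $N\ge C_*T$, some mutual and moderate society with bipartite $G$ satisfies*

$$U_T\le \frac{C}{(T\log T)^{1/3}},\qquad U_T^{0}\ge c,\qquad U_T^*\ge c .$$

The next theorem shows that this example cannot be improved beyond the constants.

**Theorem 2.**

*(a) For every society and every $\Lambda$, we have $k_T^\Lambda\le CR\,k_T$. In particular, $U_T^\Lambda\le CR\,U_T$ in every moderate society.*

*(b) In every mutual society, $U_T^*\le CR\,U_T$.*

Thus, over moderate societies, the largest ratio $U_T^\Lambda/U_T$ is $\Theta((T\log T)^{1/3})$ for a given number of steps. Taking $T=\lfloor N/C_*\rfloor$ shows that it is $\Theta((N\log N)^{1/3})$ for a given number of agents.

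With mutual affinities, a single threshold shared by everyone always recovers all but a logarithmic factor of the loss.

**Theorem 3.** *In every mutual society,*

$$U_T^*\le C\log\tau\cdot\sup_{0\le\Lambda\le\infty}U_T^\Lambda .$$

### 2.3 Discussion and comments

A heuristic count explains the exponent. Suppose that $K$ restless agents are attractive to everybody. Among themselves they can arrange to be abandoned at a rate of about $K/N$ per step each. After each abandonment they trade up through about $\log T$ mates. A given ordinary couple is then broken at rate $K^2\log T/N^2$. If ordinary couples form at a total rate $N/T$, the number of couples is about

$$K+\frac{N^3}{TK^2\log T},$$

which is smallest when $K$ has order $N/R$. The difficulty in Theorem 1 is to sustain so much movement with mutual affinities, which allow no cycles of preference.

In our example, all but a vanishing fraction of the entries of $A$ equal $-1$. Their mean plus one standard deviation is therefore negative, and this threshold has the same effect as $\Lambda=0$. So Costa's one-sigma rule, computed from the whole matrix, obtains the benefit in Theorem 1.

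One may ask why the utility bound in Theorem 2(a) needs a moderate society. Marriage also shrinks the pool, and this can help one exceptional pair. Let $N-2$ agents have affinity $1$ with each other, and let the other two accept only each other, with an enormous affinity. With $\Lambda=0$, at most four agents remain after one step, so the special pair is married at $T=2$ with probability at least $1/3$. Without marriage it has met with probability at most $2p$. The ratio of utilities is then of order $N$.

The society of Theorem 1 depends on $T$, has ties in its preferences, and involves very large constants. It marks the limit of the phenomenon and makes no prediction about Gaussian affinities.

## 3 Bounds valid for every society

Unless marriage is mentioned, this section concerns the process without it.

### 3.1 Warm-up: what marriage collects

A *plan* assigns weights $x_e$ to the edges of $G$ so that

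$$0\le x_e\le pT,\qquad \sum_{e\ni i}x_e\le1\quad\text{for every agent }i.$$

Its *value* is $\nu=\sum_e x_e\le N/2$.

**Lemma 4.** *In a mutual society, let $\Lambda\ge0$ and let a plan of value $\nu$ be supported on pairs with affinity above $\Lambda$. With threshold $\Lambda$, the expected number $m$ of married agents at time $T$ is at least $2\nu/3$. The same holds if married agents keep being drawn into meetings and refuse them.*

*Proof.* Unmarried agents have utility at most $\Lambda$. So a pair in the support marries with probability at least $p$ at each step at which both members are unmarried. Hence

$$\frac m2\ge\sum_e x_e\,\mathbb P(\text{both members of }e\text{ are unmarried at }T)\ge\nu-m.\qquad\square$$

Our goal is the counterpart without marriage.

**Proposition 5.** *For every society and every plan, $k_T\ge c\nu/R$.*

We begin with three elementary facts. Two disjoint pairs meet at the same step with probability $1/((N-1)(N-3))\le3p^2$. Suppose that before each of several steps we choose a fixed number of pairs, in a way that may depend on the past. The total number $X$ of chosen pairs that meet then satisfies

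$$\mathbb EX^2\le \mathbb EX+3(\mathbb EX)^2. \tag{1}$$

A new couple dissolves at most two old ones, so

$$|M_{s+1}|\ge|M_s|/2. \tag{2}$$

In particular, once an acceptable pair has met there is always a couple. The expected number of such meetings is $pT|G|\ge\nu$, so (1) and the Cauchy–Schwarz inequality give

$$k_T\ge\frac{\nu}{1+3\nu}. \tag{3}$$

### 3.2 Either many couples or few hubs

**Lemma 6.** *Let $N\ge2500$, let $\kappa\ge1$ be an integer with $p\kappa\le1/200$, and suppose that some plan has value $\nu>69\kappa$. Then at least one of the following holds.*

*(i) $k_T\ge\kappa/25$.*

*(ii) $pT\kappa\ge1/200$, and there is a set $H$ of at most $68\kappa$ agents such that $G-H$ has maximum degree at most $\kappa$ and at most $34\kappa^2$ edges.*

*Proof.* Put $D=\max(\kappa,\lceil1/(200pT)\rceil)$. Let $F$ be a maximal subgraph of $G$ with degrees at most $D$.

Suppose first that $|F|<34\kappa D$, and let $H$ be the set of agents with degree $D$ in $F$. Then $|H|\le68\kappa$. By maximality, every edge of $G-H$ lies in $F$. Therefore

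$$\nu\le|H|+pT|F|\le68\kappa+34\kappa\,pTD.$$

If $D>\kappa$, then $D\ge2$ and $pTD\le1/100$, which contradicts $\nu>69\kappa$. So $D=\kappa$ and (ii) holds.

Now suppose that $|F|\ge34\kappa D$. Let $w=\lceil1/(200pD)\rceil\le T$. Since $pD\le1/200+p$, we have $1/200\le wpD\le1/96$.

Before each of the last $w$ steps, choose $32\kappa D$ edges of $F$. When there are fewer than $\kappa$ couples, choose edges joining two singles. This is possible because at most $2\kappa D$ edges of $F$ touch a coupled agent. Let $X$ count the chosen edges that meet. Its mean $m=32\kappa\,wpD$ lies in $[4\kappa/25,\kappa/3]$.

Let $Y$ count the meetings between two coupled agents during those of the last $w$ steps that begin with fewer than $2\kappa$ couples. Then $\mathbb EY\le8\kappa^2wp\le m/4$. We claim that

$$|M_T|\ge\min(X,\kappa)-Y.$$

A new couple of two singles adds one to the number of couples. A new couple of two coupled agents subtracts at most one, and other new couples subtract nothing. This proves the claim if all $w$ steps begin with fewer than $\kappa$ couples. Otherwise $\min(|M_s|,\kappa)$ equals $\kappa$ at some time, and by (2) it loses at most $Y$ afterwards.

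Since $\min(X,\kappa)\ge X-X^2/(4\kappa)$, inequality (1) gives

$$k_T\ge m-\frac{m+3m^2}{4\kappa}-\frac m4\ge\frac m4\ge\frac\kappa{25}.\qquad\square$$

### 3.3 How much damage the hubs can do

Call the members of $H$ *hubs*. Fix an integer $1\le w\le\tau$. An agent is *undisturbed* at time $s\ge T-w$ if it has kept the same mate, or stayed single, at all times from $T-w$ to $s$.

**Lemma 7.** *In case (ii) of Lemma 6, the expected number of agents disturbed by time $T$ is at most $C(\kappa+wp\kappa^2)\log\tau$.*

*Proof.* The mate of an undisturbed agent is undisturbed. So agents become disturbed only through new couples with a member who was undisturbed just before. Each such couple disturbs at most four agents. In expectation, at most $34\kappa^2wp$ of these couples avoid $H$. At most $|H|$ of them contain an undisturbed hub. It remains to count those in which a hub takes an undisturbed agent.

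Fix a hub $v$. Let $V_s$ be the set of undisturbed agents that form a blocking pair with $v$ at time $s$. Undisturbed agents have constant utility, so $V_{s+1}\subseteq V_s$ unless $v$ is abandoned. The steps with $|V_s|<2N/\tau$ contribute at most $2wpN/\tau\le3$ expected meetings of $v$ with $V_s$.

At any other step, given that $v$ meets a member of $V_s$, that member is uniform in $V_s$. Only agents whom $v$ strictly prefers to it can remain in $V_{s+1}$. So with conditional probability at least $1/2$ the set shrinks to at most half its size, and

$$\log_2\max(1,|V_s|\tau/N)$$

drops by at least one. This quantity lies in $[0,\log_2\tau]$ and rises only when $v$ is abandoned. If that happens $a_v$ times in the last $w$ steps, the expected number of meetings of $v$ with $V_s$ is at most

$$3+2(1+\mathbb Ea_v)\log_2\tau .$$

An agent outside $H$ has degree at most $69\kappa$, so it leaves its mate with probability at most $69\kappa p$ per step. An abandonment of a hub by a hub ends a couple inside $H$. The expected number of such couples present at time $T-w$ or formed later is at most $|H|+wp|H|^2$. Hence $\sum_{v\in H}\mathbb Ea_v\le C(\kappa+wp\kappa^2)$, and the lemma follows. $\square$

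If two singles are left in peace, they would also have been left in peace as a couple. The next lemma makes this precise.

**Lemma 8.** *For $e\in G$, let $Q_e$ be the event that both members of $e$ are single at all times from $T-w$ to $T$. Then*

$$\mathbb P(e\in M_T)\ge\frac wN\left(\mathbb P(Q_e)-\frac{|G|}{\binom{N-2}2}\right).$$

*Proof.* Write $e=\{i,j\}$. Take a history $(\mu_1,\dots,\mu_T)$ in $Q_e$ and a step $s>T-w$. The pair $e$ does not meet at step $s$, for it would become a couple. So $i$ and $j$ meet two other agents $i'$ and $j'$. For each $s$, the probability that $e$ does not meet and $\{i',j'\}\in G$ is at most $|G|/\binom{N-2}2$.

If $\{i',j'\}\notin G$, replace the meetings $ii',jj'$ by $ij,i'j'$. In the new history, $e$ becomes a couple at step $s$ and nobody else is affected. No later meeting of $i$ or $j$ was blocking while they were single, so none is blocking now that their utilities are higher. By induction all other agents evolve as before, and $e\in M_T$.

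The new history determines $s$, as the last step at which $e$ was formed. Together with $i'$, it determines the old history. The map from pairs (history, step) to new histories is thus at most $N$-to-one. All histories are equally likely, which gives the bound. $\square$

*Proof of Proposition 5.* We may assume that $\tau$ exceeds a large constant. Indeed, bounded $N$ is covered by (3). For bounded $T$, (2) gives $k_T\ge2^{1-T}p|G|\ge2^{1-T}\nu/T$. By (3) we may also assume $\nu\ge R$, and we may clearly assume $k_T\le\nu/10$.

Take $\kappa=\lceil\nu/R\rceil\le2\nu/R\le N/R$. Lemma 6 applies, and in case (i) we are done. In case (ii), let $w=\lfloor\beta\tau/R\rfloor$ for a small constant $\beta$. Since $R^3=\tau\log\tau$, the bound of Lemma 7 is at most

$$C\left(\frac{\nu\log\tau}R+\frac{\beta\nu^2}N\right)\le\frac\nu{10}.$$

An agent who is not single throughout is either disturbed or coupled at time $T$. Hence

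$$\sum_ex_e\,\mathbb P(Q_e)\ge\nu-\frac\nu{10}-2k_T\ge\frac{7\nu}{10}.$$

Also $|G|\le68\kappa N+34\kappa^2\le\frac15\binom{N-2}2$, and $x_e\le\min(1,pT)\le2\tau/N$. Lemma 8 now gives

$$k_T\ge\frac N{2\tau}\sum_ex_e\,\mathbb P(e\in M_T)\ge\frac{w\nu}{4\tau}\ge\frac{\beta\nu}{8R}.\qquad\square$$

### 3.4 Comparison with marriage and with the planner

*Proof of Theorem 2.* (a) In the process with marriage, let $\sigma$ be the first time at which fewer than $N/2$ agents are unmarried, or $T$ if that comes first. Up to $\sigma$, a pair meets with probability at most $1/(N/2-1)\le3p$ per step. So $x_e=\frac13\mathbb P(e\in M_\sigma)$ is a plan. If $\sigma<T$, then $|M_\sigma|\ge N/4\ge|M_T|/2$. Hence $k_T^\Lambda\le6\nu$, and Proposition 5 applies.

(b) Let $x_e$ be the probability that the planner picks $e$. This is a plan. For $\ell\ge0$, let $\nu(\ell)$ be its total weight on pairs with affinity above $\ell$. Let $k_T(\ell)$ be the expected number of such pairs in $M_T$. Then

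$$\frac N2U_T^*=\int_0^\infty\nu(\ell)\,d\ell,\qquad \frac N2U_T=\int_0^\infty k_T(\ell)\,d\ell. \tag{4}$$

In a mutual society, a couple with affinity at most $\ell$ can neither prevent nor dissolve one with affinity above $\ell$. So the couples above $\ell$ evolve exactly as in the society where all other pairs are unacceptable. Proposition 5 gives $k_T(\ell)\ge c\nu(\ell)/R$, and we integrate. $\square$

*Proof of Theorem 3.* Put $\nu_0=\max(2500,N/(4T))$. A plan of value $\nu\le\nu_0$ forces $k_T\ge c\nu$. For $\nu\le2500$ this follows from (3). Otherwise use Lemma 6 with $\kappa=\lfloor\nu/70\rfloor$, where $pT\kappa<1/200$ excludes case (ii). So the levels with $\nu(\ell)\le\nu_0$ contribute at most $CNU_T$ to the first integral in (4).

Let $S=\sup_\ell\ell\,\nu(\ell)$. The other levels contribute at most

$$\int_0^{S/\nu_0}\min(N/2,\,S/\ell)\,d\ell\le S(1+\log2\tau).$$

Lemma 4 gives $NU_T^\ell\ge\frac23\ell\,\nu(\ell)$ for every $\ell$. Since $U_T=U_T^\infty$, the theorem follows. $\square$

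## 4 A society that attains the bound

In this section $T$ is large, $N\ge C_*T$, and $K=N/R$. Estimates as $T\to\infty$ are uniform in $N$.

### 4.1 Hosts, suitors, admirers and friends

The society has levels of hosts and suitors. A suitor's favorite hosts belong to the previous level. When it is abandoned by one of them, it trades up through hosts of its own level until it finds another favorite. On the way it takes hosts from suitors of the next level, who then do the same.

Let $b$ be the least integer for which

$$g=\sum_{r=1}^b\frac1{4r+1}\ge16,$$

so that $g<17$. Put

$$\delta=\frac1{400b},\qquad\rho_0=\left\lceil\frac{N\log T}{50T}\right\rceil,\qquad\rho_i=g^i\rho_0.$$

Let $L$ be the largest integer with $\rho_L\le\delta K$, and put

$$n_i=2^i\lceil K/2^L\rceil,\qquad B=\lfloor N/(16n_L)\rfloor,\qquad n=\lfloor2n_L/B\rfloor .$$

Since $g^L=T^{2/3+o(1)}$ and $4\le\log_2g<4.1$, we have

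$$NT^{-0.51}\le n_0\le NT^{-0.49},\quad K\le n_L\le2K,\quad\frac\delta{34}\le\frac{\rho_L}{n_L}\le\delta,\quad B\asymp R,\quad n\asymp\frac N{R^2}. \tag{5}$$

There are four kinds of agents.

- **Hosts** have levels $0,\dots,L+1$. Each level $i\le L$ has $b$ blocks, indexed modulo $b$. The blocks have size $4n_i$ for $1\le i\le L$, and size $\lceil4n_0(1-\rho_0p)^{-T}\rceil$ for $i=0$. Level $L+1$ has $B$ blocks of size $4n_L$, indexed modulo $B$.

- **Suitors** have levels $1,\dots,L+1$. Each level $i\le L$ has $b$ types of $n_i$ suitors. For type $j$, choice $0$ is block $j$ of level $i-1$, and choice $r$ is block $j+r$ of level $i$, for $1\le r\le b$. Level $L+1$ has $B$ types of $n$ suitors. For its type $j$, choice $0$ is block $0$ of level $L$, and choice $r$ is block $j+r$ of level $L+1$, for $1\le r\le T^{1/10}$. We call choice $0$ the suitor's *home*.

- **Admirers** start the cascade. Split the hosts of level $0$ into groups of size $\lceil\rho_0T^{-0.45}\rceil$, the last possibly smaller. Each group has its own $\rho_0$ admirers, who have affinity $2$ with its members.

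- **Friends** form the ordinary couples. Split the hosts of level $L+1$ into groups of size $q=\lfloor N/T\rfloor$, leaving out fewer than $q$ of them. Each group has its own $q$ friends, who have affinity $1$ with its members.

A suitor of level $i$ has affinity $\alpha_{i,r}$ with every host in its choice $r$. The numbers $\alpha_{i,r}\in(1,2)$ decrease strictly in the lexicographic order of $(i,r)$. All affinities are mutual, and all other off-diagonal entries are $-1$. Each acceptable pair contains exactly one host, so $G$ is bipartite.

We check that there are enough agents. Since $(1-\rho_0p)^{-T}=T^{1/50+o(1)}$, there are at most $NT^{-0.46}$ hosts of level $0$ and at most $NT^{-0.01}+\rho_0$ admirers. The suitors and the hosts of levels $1,\dots,L$ number $O(K)$. Level $L+1$ has between $N/5$ and $N/4$ hosts, and there are at most as many friends. The remaining agents accept nobody.

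Weight $T/N$ on each host–friend pair is a plan of value at least $N/12$. Lemma 4 gives $U_T^0\ge c$. Its last sentence gives $U_T^*\ge c$, since the planner can pick the couples that marry in that variant. It remains to show that $k_T=O(K)$, so from now on there is no marriage.

### 4.2 Balance of inflow and outflow

Let $z_s\in[0,N]$ be a quantity determined by the first $s$ steps, and let $d,h>0$. We say that $z$ is *capped* at time $s$ if there are sets of pairs $E^+,E^-$, determined at time $s$, such that for every outcome of the next step

$$z_{s+1}-z_s\le|\mu_{s+1}\cap E^+|-|\mu_{s+1}\cap E^-|,\qquad|E^+|\le dh,\qquad|E^-|\ge dz_s .$$

We say that $z$ is *supported* at time $s$ if there are sets for which all three inequalities are reversed. From here on, $w=\lceil T^{4/5}\rceil$.

**Lemma 9.** *There is a constant $C_0$ with the following property. Suppose that*

$$T^{-1/50}\le\varepsilon\le\tfrac12,\qquad T^{-3/4}\le pd\le T^{-1/5},\qquad h\ge N/T,\qquad\varepsilon^2h\ge C_0\log T. \tag{6}$$

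*Then, with probability at least $1-T^{-2}$, the following holds for all $t\in[w,T]$. If $z$ is capped throughout $[t-w,t)$, then $z_t\le(1+\varepsilon)h$. If $z$ is supported throughout $[t-w,t)$, then $z_t\ge(1-\varepsilon)h$.*

*Proof.* Any $j$ disjoint pairs all meet at a given step with probability

$$\prod_{l=1}^j\frac1{N-2l+1}\le(3p)^j.$$

Indeed, the geometric mean of the denominators is at least $((N-1)!!)^{2/N}\ge N/e$. So for any set $E$ of pairs, the factorial moments of $X_E=|\mu\cap E|$ are at most those of a Poisson variable of mean $3p|E|$. The same comparison follows for every power series in $X_E$ with nonnegative coefficients. In particular,

$$\mathbb Ee^{\theta X_E}\le e^{6\theta p|E|}\qquad(0\le\theta\le1). \tag{7}$$

Put $\lambda=pdh$ and $\theta=c_0\varepsilon/(1+\lambda)$, with $c_0$ a small constant. If $|E|,|E'|\le2dh$ and $|E'|-|E|\ge\varepsilon dh/2$, then

$$\mathbb Ee^{\theta(X_E-X_{E'})}\le1-\frac{\theta\varepsilon\lambda}2+C\theta^2\lambda(1+\lambda)\le e^{-\theta\varepsilon\lambda/4}. \tag{8}$$

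Here the terms beyond the linear one are bounded using $|X_E-X_{E'}|\le X_{E\cup E'}$ and the Poisson comparison. Now fix $t$. In each case below, expectations are restricted to the event described.

*Upper bound.* Call $s$ high if $z_s>(1+\varepsilon/2)h$. At a high, capped time, the conditional mean of $z_{s+1}$ is at most $(1-pd\varepsilon/3)z_s$. Since $wpd\varepsilon\ge T^{0.03}$ and $h\ge N/T$, the probability that all of $[t-w,t)$ is high and capped and $z_t>h$ is at most $T\exp(-T^{0.03}/3)$.

Otherwise, fix the last time $\sigma\in[t-w,t)$ that is not high, and put $\Phi_s=\exp(\theta(z_s-(1+\varepsilon/2)h))$. By (7), $\mathbb E\Phi_{\sigma+1}\le e^{6\theta\lambda}\le2$. At each later time we may shrink $E^-$ to size $\lceil(1+\varepsilon/2)dh\rceil$, and (8) shows that the mean of $\Phi$ does not increase. So this case contributes at most $2e^{-\theta\varepsilon h/2}$ to the probability of $z_t>(1+\varepsilon)h$.

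*Lower bound.* Call $s$ low if $z_s<(1-\varepsilon/2)h$, and put $\Psi_s=\exp(\theta((1-\varepsilon/2)h-z_s))$. At a low, supported time, shrink $E^+$ to size $\lceil dh\rceil$. By (8), the mean of $\Psi$ contracts by the factor $e^{-\theta\varepsilon\lambda/4}$. If all of $[t-w,t)$ is low, this gives $\mathbb E\Psi_t\le e^{\theta h-w\theta\varepsilon\lambda/4}\le1$.

At a supported time $\sigma$ that is not low, (7) bounds the conditional mean of $\Psi_{\sigma+1}$ by $\Psi_\sigma e^{6\theta pdz_\sigma}\le e^{6\theta\lambda}\le2$, because $6pd\le1$. Splitting according to the last such $\sigma$, each case again contributes at most $2e^{-\theta\varepsilon h/2}$.

Finally, for $C_0=20/c_0$,

$$\theta\varepsilon h\ge\frac{c_0}2\min\left(\varepsilon^2h,\frac{\varepsilon^2}{pd}\right)\ge10\log T.$$

A union bound over the $O(T^2)$ cases completes the proof. $\square$

We will apply Lemma 9 fewer than $T$ times, always with deterministic parameters. We work on the event, of probability at least $1-1/T$, that all these applications succeed.

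### 4.3 Evolution of the demand

The *demand* for a host of level $i\ge1$ is the number of suitors of level $i$ who strictly prefer that host to their current situation. The host is *available* if its mate, if any, is not a suitor of level $i$. For level $0$, use admirers in place of suitors in both definitions. An available host forms a blocking pair with everyone who demands it.

Put $t_i=T-\lfloor T^{0.9}\rfloor+2iw$. Since $L=O(\log T)$, we have $t_L+3w\le T$. Define

$$\varepsilon_i=2T^{-1/50}+\sqrt{\frac{2(4b+1)C_0\log T}{\rho_i}}+\frac{b\rho_i}{n_i},\qquad\eta_0=\varepsilon_0,\qquad\eta_i=\eta_{i-1}+30\varepsilon_{i-1}.$$

The last two terms of $\varepsilon_i$ are geometric in $i$. So, for a large enough constant $C_*$,

$$\sum_{i=0}^L\varepsilon_i\le o(1)+C\sqrt{T/N}+2b\delta\le\frac1{100}.$$

In particular $\eta_i\le0.31$ for all $i\le L$.

**Lemma 10.** *With probability $1-O(T^{-0.4})$, the following holds for every $0\le i\le L$ at all times in $[t_i,T]$. Each block of level $i$ has between $4n_i(1-\varepsilon_i)$ and $4n_i(1+\varepsilon_i)$ available hosts, and the demand for each of them lies in $[e^{-\eta_i}\rho_i,\,e^{\eta_i}\rho_i]$.*

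*Proof.* **Level 0.** A host–admirer couple never dissolves. An admirer of an available host is single unless it is coupled with another host of the same group. So the demand lies between $\rho_0(1-T^{-0.45})$ and $\rho_0$, as required.

Put $\pi=\rho_0p$, so that $\pi T=O(\log T)$. At each step, an available host becomes unavailable with conditional probability between $\pi(1-T^{-0.45})$ and $\pi$. Two given hosts both do so with probability at most $3\pi^2$. Let $Y_s$ count the available hosts of one block, and put $m_s=Y_0(1-\pi)^s$. Then

$$m_s\le\mathbb EY_s\le2m_s,\qquad\mathbb E\,Y_s(Y_s-1)\le m_s^2\,(1+O(T^{-0.44})).$$

As $m_s\ge4n_0\ge T^{0.49}$, it follows that $\mathbb E(Y_s-m_s)^2=O(T^{-0.44}m_s^2)$. Thus $|Y_s-m_s|\le T^{-1/50}m_s$ at both $s=t_0$ and $s=T$, except with probability $O(T^{-0.4})$. Between these times $Y_s$ is monotone and $m_s=4n_0(1+O(T^{-0.09}))$. A union bound over the $b$ blocks proves the case $i=0$.

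**Bookkeeping for one type.** Fix a type of suitor at any level $i\le L+1$. Let $z^r$ be the number of its members with utility below $\alpha_{i,r}$. Thus $z^0$ counts those who are not coupled at home, and we say that they are *away*. Define three sets of pairs:

- $E^-$ consists of the blocking pairs between a counted suitor and a host in its choices $0,\dots,r$.
- $E^+$ consists of the blocking pairs that contain the mate of an uncounted suitor of this type.
- $E^+_{\rm home}$ is the part of $E^+$ for which that suitor is at home.

Suitors leave the count exactly through meetings in $E^-$. They enter it only by being abandoned, which needs a meeting in $E^+$. A suitor at home has its highest possible utility and belongs to no blocking pair, so every meeting in $E^+_{\rm home}$ does cause an entry. Since an acceptable pair has only one host,

$$|\mu_{s+1}\cap E^+_{\rm home}|-|\mu_{s+1}\cap E^-|\ \le\ z^r_{s+1}-z^r_s\ \le\ |\mu_{s+1}\cap E^+|-|\mu_{s+1}\cap E^-|. \tag{9}$$

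The mate of a suitor at home is an available host. It forms blocking pairs exactly with those who demand it, because its other neighbors offer the affinity it already has.

**From level $i-1$ to level $i\le L$.** Write $\rho,\varepsilon,\eta$ for $\rho_{i-1},\varepsilon_{i-1},\eta_{i-1}$, and consider times from $t_{i-1}$ on. The home block of our type has $2n_i(1\pm\varepsilon)$ available hosts. Of these, $n_i-z^0$ are coupled with this type and the rest are single.

For $r=0$ this gives $|E^-|\ge z^0n_i/2$, while $|E^+|\le2\rho n_i$. Apply Lemma 9 with $d=n_i/2$, $h=4\rho$ and accuracy $1/2$. From time $t_{i-1}+w$ on, $z^0\le6\rho$ for every type. The total number of suitors of level $i$ who are away is then at most $6b\rho\le3\varepsilon n_i$. This also bounds the number of unavailable hosts of level $i$, and $6b\rho\le4\varepsilon_in_i$ proves the first assertion.

We can now count more precisely. The home block has between $(1-2\varepsilon)n_i$ and $(1+5\varepsilon)n_i$ single hosts. All but $3\varepsilon n_i$ of the $4rn_i$ hosts in choices $1,\dots,r$ are available. Hence

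$$(1-5\varepsilon)(4r+1)n_iz^r\le|E^-|\le(1+5\varepsilon)(4r+1)n_iz^r.$$

At most $6\rho$ hosts of level $i$ are coupled with our type. They form blocking pairs only with suitors of level $i$ who are away. Hence

$$(1-3\varepsilon)e^{-\eta}\rho n_i\le|E^+_{\rm home}|\le|E^+|\le(1+18\varepsilon)e^{\eta}\rho n_i .$$

By (9), $z^r$ is capped with

$$d=(1-5\varepsilon)(4r+1)n_i,\qquad dh=(1+18\varepsilon)e^\eta\rho n_i,$$

and supported with

$$d=(1+5\varepsilon)(4r+1)n_i,\qquad dh=(1-3\varepsilon)e^{-\eta}\rho n_i.$$

Apply Lemma 9 to both, with accuracy $\varepsilon$. In all three applications at this level, $n_0\le d\le CK$ and $h\ge\rho/(2(4b+1))$. So (6) follows from (5) and the definitions of $\rho_0$ and $\varepsilon_{i-1}$. From time $t_i$ on we obtain

$$\frac{e^{-\eta_i}\rho}{4r+1}\le z^r\le\frac{e^{\eta_i}\rho}{4r+1}.$$

The demand for a host in block $j$ of level $i$ is the sum, over $1\le r\le b$, of $z^r$ for type $j-r$. It therefore lies within a factor $e^{\eta_i}$ of $g\rho=\rho_i$. $\square$

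The demand thus grows at least sixteenfold at each level, while the number of suitors only doubles. It reaches order $K$ with only $O(K)$ suitors in total.

### 4.4 The fate of the ordinary couples

*Proof of Theorem 1.* Work on the event of Lemma 10, and fix a type of level $L+1$. We apply Lemma 9 with accuracy $1/2$ in three stages.

From time $t_L$ on, the home block has at least $3n_L$ available hosts. At most $Bn\le2n_L$ of them are coupled, so at least $n_L$ are single. For $r=0$ we also have $|E^+|\le2\rho_Ln\le2\delta n_Ln$. Thus $z^0$ is capped with $d=n_L$ and $h=2\delta n$. From time $t_L+w$ on, $z^0\le3\delta n\le n/2$.

Next let $1\le r\le T^{1/10}$. We now have $|E^+_{\rm home}|\ge n\rho_L/4$ and $|E^-|\le8rn_Lz^r$. So $z^r$ is supported with

$$d=8rn_L,\qquad h=\frac{n\rho_L}{32rn_L}\ge\frac{cn}r .$$

In these two stages $K\le d\le16T^{1/10}K$ and $h\ge NT^{-0.8}$, so (6) holds. From time $t_L+2w$ on, $z^r\ge cn/r$ for every type. Summing over $r$, every host of level $L+1$ has demand at least

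$$d_*=cn\log T\asymp\frac{N\log T}{R^2}=\frac{NR}T.$$

Finally, let $z$ be the number of host–friend couples. It can grow only through meetings of host–friend pairs, of which there are at most $N^2/T$. Each such couple dissolves when its host meets one of the suitors who demand it. So $z$ is capped with $d=d_*$ and $h=N^2/(Td_*)\asymp K$. These parameters satisfy (6), since $pd_*=T^{-2/3+o(1)}$. Hence $z_T=O(K)$.

Every other couple contains a suitor or a host of level $0$, and there are $O(K)$ such agents. Including the exceptional event,

$$k_T\le CK+CNT^{-0.4}=O(N/R).$$

Utilities are at most $2$, so $U_T\le C/R$. The bounds on $U_T^0$ and $U_T^*$ were proved in Section 4.1. $\square$

## 5 Conclusions

When positive affinities lie in $[1,2]$ and $N\ge C_*T$, the largest benefit of marriage in $T$ steps of Costa's model has order $(T\log T)^{1/3}$. The extreme case needs no unrequited feelings. A vanishing minority that keeps trading up is enough to leave almost everyone single. For mutual affinities, a well-chosen marriage threshold reduces the worst-case advantage of a planner who sees the same number of meetings from this cube root to at most a logarithm.

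Three questions remain open here. We have not shown that the logarithm in Theorem 3 is necessary. Our example has ties, and it would be good to have one with strict preferences. Lastly, a mutual society eventually stabilizes within a factor two of the optimum, and we do not know for how long beyond $T\asymp N$ it can sustain a polynomial loss.

## References

[1] D. B. Costa. Benefits of marriage as a search strategy. arXiv:2108.04885, 2021.

[2] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69:9–15, 1962.

[3] A. E. Roth and J. H. Vande Vate. Random paths to stability in two-sided matching. *Econometrica*, 58:1475–1480, 1990.

[4] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40:92–106, 2011.

[5] K. Rudov. Fragile stable matchings. arXiv:2403.12183, 2024.

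[6] E. Anshelevich, S. Das, and Y. Naamad. Anarchy, stability, and utopia: creating better matchings. *Autonomous Agents and Multi-Agent Systems*, 26:120–140, 2013.

[7] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 348:207–216, 2005.

[8] A. McGregor. Finding graph matchings in data streams. In *APPROX–RANDOM*, pages 170–181, 2005.

[9] A. Chiplunkar, S. Tirodkar, and S. Vishwanathan. On randomized algorithms for matching in the online preemptive model. arXiv:1412.8615, 2014.

[10] S. Bhattacharya, M. Henzinger, and G. F. Italiano. Deterministic fully dynamic data structures for vertex cover and matching. In *SODA*, 2015.

[11] M. Crouch and D. M. Stubbs. Improved streaming algorithms for weighted matching, via unweighted matching. In *APPROX–RANDOM*, 2014.

[12] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.

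[13] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, pages 239–298. Cambridge University Press, 1999.
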